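# Adaptive SeqStep with Varying Thresholds: The Limits of Exact FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive SeqStep (Lei & Fithian, 2016) rejects p-values below a threshold $s$ and estimates its errors by counting p-values above a threshold $\lambda$. Its authors asked when exact false discovery rate (FDR) control survives if the thresholds vary across hypotheses. We study the direct extension, which counts the $i$-th large p-value with weight equal to its odds $w_i=s_i/(1-\lambda_i)$, assuming independent null p-values. At target level $q$, the FDR is at most $dq$, where $d$ is the length of the longest strictly increasing subsequence of the odds. The factor $d$ is sharp as $q\to0$. In particular, non-increasing odds give exact control. For Lipschitz threshold profiles with $s<\lambda$, this condition is also necessary: if it fails, the usual "+1" correction must be replaced by one of order $\sqrt n$ for $n$ hypotheses. Over all threshold sequences, the worst-case FDR is $q\{\log(1/q)-\log\log(1/q)+O(1)\}$ as $q\to0$. Arbitrarily small perturbations of the constant threshold of Selective SeqStep attain this rate.

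## 1 Introduction

A multiple testing procedure takes p-values $p_1,\dots,p_n$ and rejects some of the corresponding hypotheses $H_1,\dots,H_n$. Let $\mathcal H_0$ be the set of true nulls. If there are $R$ rejections and $V$ of them lie in $\mathcal H_0$, the false discovery proportion and false discovery rate (Benjamini & Hochberg, 1995) are
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.$$

Several procedures keep the FDR below $q$ by comparing the number of small p-values with the number of large ones. Each hypothesis has a rejection region and an estimation region. We call the ratio of their lengths the *odds* of the hypothesis. There are three cases.

In the first, the regions are the same for every hypothesis. This covers Selective SeqStep (SS; Barber & Candès, 2015) and Adaptive SeqStep (AS; Lei & Fithian, 2016). Both control the FDR in finite samples, by a backward martingale argument.

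In the second, the regions vary but the odds do not. AdaPT (Lei & Fithian, 2018) mirrors the rejection region, so its odds equal one. Chao and Fithian (2021) allow another common value. The martingale argument still applies.

In the third, the odds vary too. This happens if we keep the default $\lambda=0.5$ of AS and give promising hypotheses a larger $s$. Lei and Fithian (2016, Section 7) proposed hypothesis-specific $s$ and $\lambda$, and left the conditions for exact FDR control open. Yu, Witten and Bien (2019) meet the same obstacle when features have unequal numbers of knockoffs. They point out that the symmetry behind the martingale is lost, and prove high-probability bounds instead.

The closest negative result we know is due to Lim (2026). It shows that the Benjamini–Hochberg procedure can exceed its level on the weighted conformal p-values of Jin and Candès (2023). One mechanism there is a block of non-nulls near a rejection threshold, which causes an excess of square-root order. Our construction in Section 3 is of the same kind. To our knowledge, the monotonicity criterion and the sharp bounds below are new.

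Section 2 defines AS with varying thresholds and bounds its FDR by $q$ times the length of the longest increasing subsequence of the odds. Section 3 shows that, for Lipschitz profiles with $s<\lambda$, exact control holds precisely when the odds are non-increasing. Section 4 finds the worst-case FDR over all sequences to within $O(q)$. Section 5 discusses the choice of thresholds, and Section 6 concludes. Proofs of the theorems are in the appendices.

## 2 Adaptive SeqStep with Varying Thresholds

We make the following assumption throughout. It is slightly weaker than that of Lei and Fithian (2016, Theorem 1), and places no restriction on the distribution of the non-null p-values.

**Assumption I.** The null p-values are mutually independent, are independent of the non-null p-values, and satisfy $P(p_i\le x)\le x$ for $x\in[0,1]$.

Fix $q\in(0,1)$ and deterministic thresholds $0<s_i\le\lambda_i<1$. Write
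$$T_i=I(p_i\le s_i),\qquad D_i=I(p_i>\lambda_i),\qquad w_i=\frac{s_i}{1-\lambda_i}.$$
Every null satisfies
$$\mathbb E T_i\le w_i\,\mathbb E D_i,\tag{1}$$
with equality if $p_i$ is uniform. Define
$$R(k)=\sum_{i\le k}T_i,\qquad A(k)=\sum_{i\le k}w_iD_i,$$
and let $V(k)$ and $A_0(k)$ be the same sums restricted to $\mathcal H_0$. By (1), $A(k)$ is a conservative estimate of $V(k)$.

**Definition 1.** *Varying-threshold Adaptive SeqStep* (VAS) with offset $c>0$ rejects every $H_i$ with $T_i=1$ and $i\le\hat k$, where
$$\hat k=\max\{1\le k\le n:\ c+A(k)\le qR(k)\}.\tag{2}$$
The maximum of an empty set is taken to be $0$. The *standard offset* is $c=\max_iw_i$.

With constant thresholds and the standard offset, VAS is AS. If also $s=\lambda$, it is SS. The offset is the "+1" of those procedures, multiplied by the odds.

**Theorem 1.** *Let $d$ be the length of the longest strictly increasing subsequence of $(w_i:i\in\mathcal H_0)$. Under Assumption I, VAS with any offset $c\ge\max_iw_i$ satisfies*
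$$\mathrm{FDR}\le dq.$$
*In particular, $\mathrm{FDR}\le q$ if $w_1\ge\dots\ge w_n$.*

The proof is in Appendix A. It replaces optional stopping by a leave-one-out argument of the kind used for knockoffs by Barber, Candès and Samworth (2020). Turning a large p-value into a small one moves the stopping index by an amount that depends on its odds. If the odds are non-increasing, earlier hypotheses move it at least as far as later ones, and that is enough.

Some condition on the odds is needed at every level $q$, even when all hypotheses are null.

**Example 1.** Let all p-values be uniform, with $s_i=\lambda_i$. Take $w_1=w_2=q/4$ and $w_i=c=q/2$ for $i\ge3$. The FDR is the probability that $z_k=2\{c+A(k)-qR(k)\}/q$ is non-positive for some $k\le n$.

To stay positive, $z$ needs $D_1=D_2=1$. This has probability $(1+q/4)^{-2}$ and gives $z_2=2$. After that, $z$ is a random walk with step $+1$ with probability $(1+q/2)^{-1}$, and step $-2$ otherwise.

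By the ballot theorem (Takács, 1967), such a walk started at $0$ is positive at all later times with probability equal to its mean step, $(1-q)/(1+q/2)$. Its first two steps must then both be $+1$. Started at $2$, it therefore stays positive with probability $(1-q)(1+q/2)$. Hence
$$\lim_{n\to\infty}\mathrm{FDR}=1-(1-q)\frac{1+q/2}{(1+q/4)^2}>q.$$

## 3 Asymptotic FDR Calculation

### 3.1 Threshold Profiles

To see whether monotonicity can be relaxed, we let the thresholds depend on the relative position $i/n$, as in the asymptotic framework of Li and Barber (2017) and Lei and Fithian (2016).

**Definition 2.** A *profile* is a pair of Lipschitz functions $s,\lambda:[0,1]\to(0,1)$ with $s\le\lambda$. It specifies $s_i=s(i/n)$ and $\lambda_i=\lambda(i/n)$. We write $w=s/(1-\lambda)$ and $\bar w=\max_tw(t)$. Given $n$ and $q$, an offset is *valid* if VAS has $\mathrm{FDR}\le q$ under every distribution satisfying Assumption I.

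### 3.2 Necessity of Monotone Odds

We begin with a heuristic. Suppose the nulls are uniform and no non-null p-value exceeds its $\lambda_i$. The stopping rule depends on $S=qR-A$, while the estimation error is $Y=V-A$. For a null, their increments have covariance
$$\mathrm{Cov}(qT_i-w_iD_i,\ T_i-w_iD_i)=s_i(q+w_i).\tag{3}$$

Place the non-nulls so that the procedure stops near $k_2$ if $S(k_2)$ is above its mean, and near an earlier index $k_1$ otherwise. The excess FDR is then governed by the covariance of $S(k_2)$ with the difference of relative errors,
$$\frac{Y(k_2)}{\mathbb EV(k_2)}-\frac{Y(k_1)}{\mathbb EV(k_1)}.$$
By (3), this covariance is the $s$-weighted average of the null odds up to $k_2$, minus the same average up to $k_1$. It vanishes for constant odds. If $w$ increases anywhere, the nulls can be placed to make it positive. The resulting bias has order $n^{-1/2}$, while the offset compensates by only $O(c/n)$.

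The next theorem, proved in Appendix B, makes this precise.

**Theorem 2.** *Fix a profile.*

*(a) If $w$ is non-increasing, every offset $c\ge\max_iw_i$ is valid for all $n$ and $q$.*

*(b) For any $w$, every offset $c\ge8(1+2\bar w)\sqrt n$ is valid for all $n$ and $q$.*

*(c) Suppose $w$ is not non-increasing. There is $q_0>0$, depending on the profile, with the following property. Fix $q$, and assume either that $s(t)<\lambda(t)$ for all $t$ or that $q\le q_0$. Then there are $\gamma_0,\delta_0>0$ and a sequence of distributions, with independent uniform nulls and constant non-null p-values, such that for all large $n$,*
$$\mathrm{FDR}\ge q+\frac{\delta_0}{\sqrt n}\qquad\text{for every }0<c\le\gamma_0\sqrt n.$$

For a profile with $s<\lambda$ and any fixed $q$, the standard offset is therefore valid for all $n$ **if and only if** $w$ is non-increasing. The offset needed is either bounded or of order $\sqrt n$, with no intermediate rate.

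When $q\le q_0$, all non-null p-values in (c) equal $0$. For larger $q$, some of them lie in $(s_i,\lambda_i]$.

## 4 Worst-Case Comparisons

The excess in Theorem 2 is small. We now show that the FDR can be an arbitrarily large multiple of $q$, even when the thresholds are nearly constant.

**Proposition 1.** *Fix $q$, an integer $\ell\ge1$, and integers $n_1,\dots,n_d\ge2$. Put $v=\ell q$ and $N_m=n_1+\dots+n_m$. For every $\epsilon>0$ there is a testing problem with the following properties:*

- *the nulls are independent and uniform, and all non-null p-values are $0$;*
- *$s_i=\lambda_i$ and $|w_i-v|<\epsilon$ for every $i$;*
- *the longest strictly increasing subsequence of $(w_i)$ has length $d$;*
- *VAS with the standard offset has*
$$\mathrm{FDR}\ge q\,e^{-vN_d}\sum_{m=1}^d\frac{n_m-1}{N_m}.\tag{4}$$

If all the odds equalled $v$, the procedure would be SS and its FDR would be at most $q$. The perturbation acts by breaking ties in (2). Under SS, a single small null p-value would carry the stopping index to the end of the list, where many true discoveries dilute it. After the perturbation, it carries the stopping index only to the end of its own block.

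For example, take $\ell=1$. With $q=0.01$ and $(n_m)=(5,10,20)$, the problem has $69$ hypotheses and (4) gives $\mathrm{FDR}>1.36q$. With $q=0.001$ and $(n_m)=(5,10,20,35,60,90)$, it gives $\mathrm{FDR}>2.6q$.

For small $q$, this construction is essentially the worst possible.

**Theorem 3.** *Consider VAS with the standard offset under Assumption I.*

*(a) Let $\mathrm{FDR}_d(q)$ be the supremum of the FDR over all $n$, all distributions, and all thresholds whose odds have no strictly increasing subsequence longer than $d$. For every $d\ge1$,*
$$\lim_{q\to0}\mathrm{FDR}_d(q)/q=d.$$

*(b) For $\lambda_0\in[0,1)$, let $\mathrm{FDR}^*(q,\lambda_0)$ be the supremum of the FDR over all $n$, all distributions with uniform nulls, and all thresholds with $\min_i\lambda_i\ge\lambda_0$. Put*
$$L=\max\Big\{2,\ \log\frac1{q\vee\lambda_0}\Big\}.$$
*Then*
$$L-\log L-6\ \le\ \frac{\mathrm{FDR}^*(q,\lambda_0)}q\ \le\ L-\log L+134.$$
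*For $\lambda_0=0$, the upper bound does not require uniform nulls.*

Proposition 1 and Theorem 3 are proved in Appendix C. The constants in (b) are not optimized, and its upper bound is not numerically useful at conventional levels.

Part (b) gives $\lambda$ a second role. In AS it was introduced to gain power. With uniform nulls, keeping it away from zero also bounds the FDR inflation by a constant, whatever the $s_i$.

The rate $q\log(1/q)$ also appears in Su (2018), for the Benjamini–Hochberg procedure with non-null p-values that may depend adversarially on the nulls. In Proposition 1 all p-values are independent, and the inflation comes from the thresholds alone.

## 5 Selection of Parameters

### 5.1 Selecting $\lambda_i$

If the $s_i$ are non-increasing, any common $\lambda\ge s_1$ gives exact control. For general thresholds, put $w_i^*=\max_{j\ge i}w_j$ and raise $\lambda_i$ to $1-s_i/w_i^*$. The odds become non-increasing, while the rejection thresholds and the standard offset are unchanged.

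For discrete p-values this adjustment may be wasteful. If the odds take only $d$ distinct values, Theorem 1 shows that running VAS at level $q/d$ controls the FDR at $q$ under every fixed ordering.

### 5.2 Selecting $s_i$

Monotonicity costs nothing in the population version of the power problem when the ordering is correct. In the varying coefficient two-groups model of Lei and Fithian (2016), $p_i$ has distribution $F_1$ with probability $\pi(i/n)$ and is otherwise uniform. Suppose $\pi$ is positive and non-increasing. Fix a common $\lambda$ and let $\nu=\{1-F_1(\lambda)\}/(1-\lambda)$.

Maximizing true discoveries subject to a population FDP estimate of at most $q$ is the program
$$\max_{0\le s(\cdot)\le\lambda}\ \int_0^1F_1(s)\,\pi\,dt\quad\text{s.t.}\quad\int_0^1s\Big\{(1-q)\frac{1-\pi}\pi+\nu\Big\}\pi\,dt\le q\int_0^1F_1(s)\,\pi\,dt.$$
Early stopping is included by setting $s=0$ beyond the stopping point.

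Replace any feasible $s$ by its non-increasing rearrangement with respect to the measure $\pi\,dt$. The objective and the right side of the constraint are unchanged. The factor in braces is non-decreasing, so by the rearrangement inequality the left side does not increase. Restricting the program to non-increasing odds therefore leaves its value unchanged.

## 6 Conclusions and Future Directions

Under independence, the finite-sample guarantee of Adaptive SeqStep extends to all thresholds with non-increasing odds. Among Lipschitz profiles with $s<\lambda$, it extends no further unless the offset grows like $\sqrt n$. For unrestricted sequences, the worst-case inflation factor is $\log(1/q)-\log\log(1/q)+O(1)$ as $q\to0$.

Our lower bounds concern the stopping rule (2), and do not rule out other procedures for unequal odds. We have also treated the thresholds and the ordering as fixed. It would be interesting to know whether monotone odds suffice when the ordering is built interactively, as in AdaPT.

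## Appendix A: Proof of Theorem 1

In every proof of an upper bound we condition on the non-null p-values and treat them as constants.

Let $k_j$ and $R_j$ be the stopping index and the number of rejections after $p_j$ is replaced by $0$. Put $g_j=1/R_j$ if $j\le k_j$, and $g_j=0$ otherwise. These quantities do not depend on $p_j$. For $y\ge0$, define the non-decreasing function
$$\kappa(y)=\max\{1\le k\le n:\ c+A(k)-y\le q(R(k)+1)\}.$$

**Lemma 1.** *Under Assumption I,*
$$\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb ET_j\;\mathbb Eg_j.\tag{5}$$
*Moreover, for any indicators $(T_i,D_i)\in\{(1,0),(0,0),(0,1)\}$, if $g_j>0$ then*
$$(k_j,R_j)=\begin{cases}(\hat k,\ R(\hat k))&\text{if }T_j=1,\\ \big(\kappa(w_jD_j),\ R(\kappa(w_jD_j))+1\big)&\text{if }T_j=0.\end{cases}\tag{6}$$

*Proof.* If $T_j=1$, replacing $p_j$ by $0$ changes nothing. This gives the first case of (6) and shows that $\mathrm{FDP}=\sum_{j\in\mathcal H_0}T_jg_j$. Independence then gives (5).

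If $T_j=0$, the replacement raises $R(k)$ by $1$ and lowers $A(k)$ by $w_jD_j$ for every $k\ge j$. Since $k_j\ge j$, the second case follows. ∎

**Proof of Theorem 1.** By (1), (5) and independence,
$$\mathrm{FDR}\le\mathbb E\sum_{j\in\mathcal H_0}w_jD_jg_j.$$
Label each null $j$ with the length of the longest strictly increasing subsequence of null odds that ends at $j$. This partitions $\mathcal H_0$ into $d$ classes, and the odds are non-increasing within each class. It suffices to show that each class contributes at most $q$ to the sum.

Fix a class, and let $J$ be the set of its members with $D_jg_j>0$. Assume $J$ is non-empty and let $m=\max J$. For $j\in J$ we have $w_j\ge w_m$, so (6) gives $k_j\ge k_m$ and $R_j\ge R_m$. Also $j\le m\le k_m$. Using $c\ge w_m$ and the definition of $\kappa$,
$$\sum_{j\in J}w_jg_j\le\frac{A(k_m)}{R_m}\le\frac{c+A(k_m)-w_m}{R(k_m)+1}\le q.\qquad∎$$

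## Appendix B: Proof of Theorem 2

Part (a) follows from Theorem 1.

### Proof of part (b)

Let $M=\max_{0\le k\le n}V(k)/\{c+A_0(k)\}$. By (2), $\mathrm{FDP}\le qM$, so it suffices to show $\mathbb EM\le1$. We bound the upper tail of $M$ with an exponential supermartingale, following the method of Katsevich and Ramdas (2020).

For $y>0$, put $u=y\wedge1$ and $\theta=u/(1+2\bar w)$. We use (1), together with $e^\theta\le1+\theta+\theta^2$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For every null $j$,
$$\mathbb Ee^{\theta\{T_j-(1+u)w_jD_j\}}\le1+\theta w_j\,\mathbb ED_j\Big\{\theta-u+\tfrac12\theta(1+u)^2w_j\Big\}\le1.$$
Hence $\exp[\theta\{V(k)-(1+u)A_0(k)\}]$ is a non-negative supermartingale started at $1$.

If $M\ge1+y$, then $V(k)-(1+u)A_0(k)\ge(1+y)c$ for some $k$. Since $u(1+y)\ge y$, the maximal inequality gives
$$P(M\ge1+y)\le e^{-yc/(1+2\bar w)},\qquad\text{so}\qquad\mathbb E(M-1)_+\le\frac{1+2\bar w}c.$$

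The increments of $V-A_0$ are independent, with non-positive means and variances at most $(1+\bar w)^2/4$. By Kolmogorov's inequality,
$$P\Big(\max_k\{V(k)-A_0(k)\}>c/2\Big)\le\frac{n(1+\bar w)^2}{c^2}\le\frac12.$$
Outside this event, $1-M\ge c/\{2(c+n\bar w)\}$. Therefore
$$\mathbb EM-1\le\frac{1+2\bar w}c-\frac c{4(c+n\bar w)}.$$
For $c\ge8(1+2\bar w)\sqrt n$, both $4(1+2\bar w)c$ and $4(1+2\bar w)n\bar w$ are at most $c^2/2$. The right side is then non-positive. ∎

### Proof of part (c)

**Step 1: construction.** Choose $0<a<b<1$ with $w(a)<w(b)$. For small $\epsilon>0$, define $t_1,a',b'$ by
$$\int_a^{t_1}s=\epsilon a,\qquad\int_a^{a'}s=\epsilon b,\qquad\int_b^{b'}s=\frac{\epsilon(1-b)}2,$$
and put $t_2=(1+b)/2+(a'-a)+(b'-b)$. Let
$$\mathcal N=(a,a']\cup(b,b']\cup(t_2,1],\qquad\Lambda(t)=\int_{\mathcal N\cap[0,t]}s,\qquad\omega(t)=\frac1{\Lambda(t)}\int_{\mathcal N\cap[0,t]}sw.$$
As $\epsilon\to0$,
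$$\omega(t_1)\to w(a),\qquad\omega(t_2)\to\frac{2b\,w(a)+(1-b)w(b)}{1+b}>w(a).$$
So there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$,
$$a<t_1<a'<b<b'<t_2<1\qquad\text{and}\qquad\omega(t_2)>\omega(t_1).$$
Set $q_0=\epsilon_0/(1+\epsilon_0)$, $\rho=\min\{1,\epsilon_0(1-q)/q\}$ and $\epsilon=q\rho/(1-q)\le\epsilon_0$.

Let $H_i$ be null, with a uniform p-value, exactly when $i/n\in\mathcal N$. Give each non-null the p-value $0$ or $\lambda_i$, so that exactly $\lfloor\rho l\rfloor$ of the first $l$ non-nulls have p-value $0$, for every $l$. If $q\le q_0$, then $\rho=1$ and only the value $0$ is used. Otherwise $s_i<\lambda_i$ by assumption, so $p_i=\lambda_i$ gives $T_i=D_i=0$.

Let $S(k)=qR(k)-A(k)$. Since $s$ is Lipschitz, uniformly in $k$,
$$\mathbb ES(k)=n\sigma(k/n)+O(1),\qquad\sigma(t)=(1-q)\big\{\epsilon\,|[0,t]\setminus\mathcal N|-\Lambda(t)\big\}.$$
The function $\sigma$ strictly decreases on the intervals of $\mathcal N$ and strictly increases on the remaining intervals. By construction, $\sigma(t_1)=\sigma(t_2)=0$ and $\sigma(b)<0$. Thus
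$$\sigma>0\ \text{ on }(0,t_1),\qquad\sigma<0\ \text{ on }(t_1,1]\setminus\{t_2\}.\tag{7}$$

**Step 2: the stopping index.** Take any offsets with $c_n/\sqrt n\to\gamma\in[0,\infty)$. The processes $X=S-\mathbb ES$ and $Y=V-A$ have independent, centered, uniformly bounded increments. By the functional central limit theorem, $n^{-1/2}(X,Y)(\lfloor nt\rfloor)$ converges weakly to a continuous centered Gaussian process $(X^*_t,Y^*_t)$. We have $\mathrm{Var}(X^*_{t_2})>0$, and (3) gives
$$\mathrm{Cov}(X^*_{t_2},Y^*_{t_i})=\Lambda(t_i)\{q+\omega(t_i)\},\qquad i=1,2.\tag{8}$$

Let $\tau_n=t_2$ if $S(\lfloor nt_2\rfloor)\ge c_n$, and $\tau_n=t_1$ otherwise. We claim that $\hat k/n-\tau_n\to0$ in probability.

Fix a small $\delta>0$. By (7) and $\max_k|X(k)|=O_p(\sqrt n)$, with probability tending to one $\hat k/n$ lies within $\delta$ of $t_1$ or of $t_2$. If $\tau_n=t_2$, it must be the latter, since $\hat k\ge\lfloor nt_2\rfloor$. If $\tau_n=t_1$ but $|\hat k/n-t_2|\le\delta$, then, because $\sigma\le0$ near $t_2$,
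$$X(\lfloor nt_2\rfloor)\le c_n+O(1)\qquad\text{and}\qquad\max_{|k/n-t_2|\le\delta}X(k)\ge c_n-O(1).$$
The upper limit of the probability of this event is at most $P(X^*_{t_2}\le\gamma\le\sup_{|t-t_2|\le\delta}X^*_t)$. This tends to $P(X^*_{t_2}=\gamma)=0$ as $\delta\to0$, which proves the claim.

**Step 3: the limiting FDR.** For large $n$, $S(\lfloor na\rfloor)=q\lfloor\rho\lfloor na\rfloor\rfloor\ge c_n$. Hence $\hat k\ge\lfloor na\rfloor$, and $R(\hat k)$ is at least a positive constant times $n$. Since $\sigma(1)<0$, Hoeffding's inequality shows that $P(\hat k=n)$ is exponentially small. When $\hat k<n$, maximality gives $c_n\le S(\hat k)<c_n+\bar w$.

We have the identities
$$\mathrm{FDP}-q=\frac{Y(\hat k)-S(\hat k)}{R(\hat k)},\qquad qR(\hat k)=S(\hat k)+A(\hat k).$$
Also $\max_k|A(k)/n-\Lambda(k/n)|\to0$ in probability. Together with Step 2, these give
$$\sqrt n\,(\mathrm{FDP}-q)\ \Rightarrow\ q\,\frac{Y^*_\tau-\gamma}{\Lambda(\tau)},$$
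where $\tau=t_2$ if $X^*_{t_2}>\gamma$ and $\tau=t_1$ otherwise.

On $\{\hat k<n\}$, the left side is bounded in absolute value by a constant times $(\max_k|Y(k)|+c_n+\bar w)/\sqrt n$. This is bounded in $L^2$ by Doob's inequality. On $\{\hat k=n\}$ it is at most $\sqrt n$ in absolute value, and $nP(\hat k=n)\to0$. The expectations therefore converge:
$$\sqrt n\,(\mathrm{FDR}-q)\to G(\gamma):=q\,\mathbb E\frac{Y^*_\tau-\gamma}{\Lambda(\tau)}.\tag{9}$$

**Step 4: the sign.** For a centered Gaussian pair $(U,Z)$ with $\mathrm{Var}\,Z>0$, we have $\mathbb E[U\,I(Z>0)]=\mathrm{Cov}(U,Z)/\sqrt{2\pi\,\mathrm{Var}\,Z}$. Using $\mathbb EY^*_{t_1}=0$ and (8),
$$G(0)=q\,\mathbb E\Big[\Big(\frac{Y^*_{t_2}}{\Lambda(t_2)}-\frac{Y^*_{t_1}}{\Lambda(t_1)}\Big)I(X^*_{t_2}>0)\Big]=\frac{q\{\omega(t_2)-\omega(t_1)\}}{\sqrt{2\pi\,\mathrm{Var}(X^*_{t_2})}}>0.$$
By dominated convergence, $G$ is continuous. Choose $\gamma_0,\delta_0>0$ with $G\ge2\delta_0$ on $[0,\gamma_0]$.

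Suppose the conclusion failed for infinitely many $n$, with offsets $c_n\le\gamma_0\sqrt n$. Along a subsequence, $c_n/\sqrt n$ would converge to a point of $[0,\gamma_0]$, contradicting (9). ∎

## Appendix C: Proofs of Proposition 1 and Theorem 3

### Proof of Proposition 1

For small $\eta>0$, put $u_m=v+m\eta$ for $1\le m\le d$, and put $u_0=u_d$. Define
$$r_m=v-(n_m-1)m\eta+u_m-u_{m-1}.$$
Since $u_m-u_{m-1}\le\eta$ and $n_m\ge2$, we have $r_m\le v<u_m$. For small $\eta$, all the $u_m$ and $r_m$ are positive and within $\epsilon$ of $v$.

The list has $d$ blocks. Block $m$ contains, in this order:

1. $n_m-1$ nulls with odds $u_m$;
2. one null with odds $r_m$;
3. non-nulls with p-value $0$ and odds $r_m$, numbering $\ell n_1-1$ if $m=1$ and $\ell n_m$ otherwise.

Take $s_i=\lambda_i=w_i/(1+w_i)$, so that $T_i+D_i=1$. The odds are non-increasing within each block, and $u_1<\dots<u_d$. The longest strictly increasing subsequence thus has length $d$, and the standard offset is $c=u_d$.

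The null odds in block $m$ sum to $vn_m+u_m-u_{m-1}$. Those in the first $m$ blocks therefore sum to
$$W_m=vN_m+u_m-c.$$

Let $j$ be one of the first $n_m-1$ nulls in block $m$, and consider the event that $j$ is the only null with $T_j=1$. Its probability is
$$u_m\prod_{i\in\mathcal H_0}(1+w_i)^{-1}\ge ve^{-W_d}=ve^{-vN_d}.$$
On this event, at the end of any block $l\ge m$ we have $R=\ell N_l$ and $A=W_l-u_m$, so
$$qR-c-A=u_m-u_l.$$
This is zero for $l=m$ and negative for $l>m$. Within each later block, $qR-c-A$ first strictly decreases and then increases to its value at the end of the block. It is therefore negative at every index after block $m$.

Hence $\hat k$ is the last index of block $m$, and $\mathrm{FDP}=1/(\ell N_m)$. Summing over these disjoint events and using $v/\ell=q$ gives (4). ∎

### Proof of Theorem 3(a) and the lower bound in (b)

For (a), Theorem 1 gives $\mathrm{FDR}_d(q)\le dq$. Apply Proposition 1 with $\ell=1$ and $N_m=K^m$, for an integer $K\ge2$. Each term of the sum in (4) is at least $1-2/K$. Letting $q\to0$ and then $K\to\infty$ proves (a).

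For the lower bound in (b), we may assume $L>2$, since otherwise the bound is negative. Then $\delta:=q\vee\lambda_0=e^{-L}<1/3$. Take $\ell=\lceil2\delta/q\rceil$, so that $2\delta\le v\le3\delta$ and $v/(1+v)>\delta$. For small $\epsilon$, all thresholds in Proposition 1 then exceed $\lambda_0$.

Take $n_m=2m$, so that $N_m=m(m+1)$. Let $d$ be the largest integer with $d(d+1)\le e^L/L$. Then $d\ge1$ and $vN_d\le3/L$. Moreover,
$$\sum_{m=1}^d\frac{n_m-1}{N_m}=\sum_{m=1}^d\Big(\frac3{m+1}-\frac1m\Big)\ge2\log(d+2)-3\ge L-\log L-3.$$
If the last expression is negative, there is nothing to prove. Otherwise, multiplying by $e^{-3/L}\ge1-3/L$ gives $\mathrm{FDR}/q\ge L-\log L-6$. ∎

### Proof of the upper bound in Theorem 3(b)

For a null $j$, let $\rho_j=P(T_j=1\mid D_j=0)$, with $\rho_j=0$ if $D_j=1$ almost surely. Let $\beta=\max_{j\in\mathcal H_0}\rho_j$. We may assume $\beta>0$, since otherwise the FDR is zero.

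**Lemma 2.** *Let $\alpha=q\vee c$ and $K=\max\{2,\log(\beta/\alpha)\}$. Under Assumption I, VAS with the standard offset satisfies*
$$\mathrm{FDR}\le q(K-\log K+134).$$

The upper bound follows from this lemma. We always have $\beta/\alpha\le1/q$. If the nulls are uniform and $\lambda_0>0$, then $\rho_j=s_j/\lambda_j\le c/\lambda_0$, so also $\beta/\alpha\le1/\lambda_0$. Thus $K\le L$, and $K-\log K$ is increasing on $[2,\infty)$.

*Proof of Lemma 2.* All sums over $j$ run over nulls. Put
$$x=\frac{\alpha e^K}K>\alpha,\qquad H=1+\log\frac x\alpha=1+K-\log K,\qquad h_j=c+A_0(j-1).$$
We record three facts.

First, $K/2\le H\le1+K$ and $(\beta+c)/x\le2K$.

Second, $P(T_j=1)\le3/(1+K)$. This is trivial if $K=2$. Otherwise $P(T_j=1)\le s_j\le\alpha\le e^{-K}$.

Third, for any non-negative, non-increasing function $f$,
$$\sum_jw_jD_j\,f(h_j)\le\int_0^\infty f(y\vee c)\,dy.\tag{10}$$
Indeed, the interval $[A_0(j-1),A_0(j)]$ has length $w_jD_j$, and every $y$ in it satisfies $y\vee c\le h_j$.

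Define
$$R^+=R(\kappa(0))+1,\qquad\mathcal E=\{qR^+>x\},\qquad\theta=P(\mathcal E).$$
Increasing a $T_i$ or decreasing a $D_i$ cannot decrease $R^+$. We split (5) according to whether $qR_j\le x$ or $qR_j>x$. The bound on the first part will decrease with $\theta$, and the bound on the second will increase with it.

**Small rejection sets.** If $g_j>0$, then $qR_j\ge q\vee h_j$. Hence
$$g_j\,I(qR_j\le x)\le q\,\phi(h_j),\qquad\text{where }\phi(y)=\frac{I(y\le x)}{y\vee q}.$$
Let $\mathcal E_j$ be the event that $\mathcal E$ holds after $(T_j,D_j)$ is reset to $(0,0)$. Apply (6) to the reset indicators. If $g_j>0$, then $R_j$ equals their value of $R^+$. So $g_j\,I(qR_j\le x)=0$ on $\mathcal E_j$.

The variable $\phi(h_j)$ is non-increasing in each p-value, and $I(\mathcal E_j^c)$ is non-decreasing. By the inequality of Harris (1960), bounded functions of independent variables that are monotone in opposite directions have non-positive covariance. Therefore
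$$\mathbb E[g_j\,I(qR_j\le x)]\le q\,\mathbb E\phi(h_j)\,P(\mathcal E_j^c).$$
Since $\mathcal E\cap\{T_j=0\}\subset\mathcal E_j$, we have $P(\mathcal E_j^c)\le1-\theta+3/(1+K)$. By (1), independence and (10),
$$\sum_j\mathbb ET_j\,\mathbb E\phi(h_j)\le\mathbb E\sum_jw_jD_j\,\phi(h_j)\le\int_0^x\frac{dy}{y\vee\alpha}=H.$$
Combining these bounds,
$$\sum_j\mathbb ET_j\;\mathbb E[g_j\,I(qR_j\le x)]\le q\{(1-\theta)H+3\}.\tag{11}$$

**Large rejection sets.** Put $b_j=\rho_j(1-D_j)$, so that $\mathbb Eb_j=\mathbb ET_j$. By independence, the remaining part of (5) equals
$$\mathbb E\sum_jb_jg_j\,I(qR_j>x).$$
A non-zero term has $D_j=0$. By (6), its pair $(k_j,R_j)$ is then either $(\hat k,R(\hat k))$ or $(\kappa(0),R^+)$. In both cases $j\le k_j$ and $qR_j\ge c+A_0(k_j)$. Also $R_j\le R^+$, because $\hat k\le\kappa(0)$. Grouping the terms by these two cases gives
$$\sum_jb_jg_j\,I(qR_j>x)\le2q\,I(\mathcal E)\,M,\qquad M=\max_k\frac{\sum_{j\le k}b_j}{x\vee\{c+A_0(k)\}}.$$

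To bound $M$, use (1) to choose $w_j'\in[0,w_j]$ such that $\xi_j=b_j-w_j'D_j$ has mean zero. Since $b_jD_j=0$,
$$\mathbb E\xi_j^2\le(\beta+c)\,w_j\,\mathbb ED_j.$$
The sequence $x\vee h_j$ is predictable and non-decreasing, so $Z_k=\sum_{j\le k}\xi_j/(x\vee h_j)$ is a martingale. Summation by parts gives
$$\sum_{j\le k}b_j\le A_0(k)+\sum_{j\le k}\xi_j\le A_0(k)+2(x\vee h_k)\max_l|Z_l|.$$
Hence $M\le1+2\max_l|Z_l|$. By Doob's inequality and (10),
$$\mathbb E\max_lZ_l^2\le4(\beta+c)\int_0^\infty\frac{dy}{(x\vee y)^2}=\frac{8(\beta+c)}x\le16K.$$
The Cauchy–Schwarz inequality now gives $\mathbb E[I(\mathcal E)M]\le1+8\sqrt{K\theta}$. Thus
$$\sum_j\mathbb ET_j\;\mathbb E[g_j\,I(qR_j>x)]\le q\big(2+16\sqrt{K\theta}\big).\tag{12}$$

**Conclusion.** Adding (11) and (12), and using $H\ge K/2$,
$$\frac{\mathrm{FDR}}q\le H+5+16\sqrt{K\theta}-\frac{K\theta}2\le H+133=K-\log K+134.\qquad∎$$
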